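# Digital Network Coding Aided Two-Way Relaying with Random Scheduling: A Fractional Power Law for the Broadcast Energy Saved by Waiting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the two-way relay protocol of Chen, Lim and Motani, which draws a transmission mode at random in each slot and uses rates designed for $1+\epsilon$ times the Poisson arrival rates. Its mean backlog is of order $1/\epsilon$. We ask how much broadcast energy can be saved if the schedule and peak rates are kept and the mean backlog may grow by $\eta/\epsilon$. Channels are static or have bounded i.i.d. fading, and nonzero uplink rates are at least one packet per slot. For a fixed design, small $\epsilon$ and all $0\le\eta\le1$, the largest saving below the designed energy, over all causal rules, is
$$\Theta\big(\epsilon^{1/(1-\theta)}+\epsilon\,\eta^{\theta}\big),\qquad \theta=\frac{\arccos\rho}{\pi}.$$
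Here $\rho$ is an explicit correlation created by the shared broadcast slots. A threshold rule attains this order. A symmetric static network obeys a cube-root law, and every $\theta\in(0,1/2)$ occurs for some network. Knowledge of the future changes the exponent of $\eta$ to $\theta/(2-\theta)$. The case $\eta=0$ shows that the original product formula gives the wrong order for the broadcast saving.

## I. Introduction

In a two-way relay network, sources $S_1$ and $S_2$ exchange packets through a relay. With digital network coding, one broadcast serves both directions, so the relay may save energy by waiting until it can fill a broadcast.

He and Yener [2] showed that, under equal loads, the minimum energy requires unbounded delay. Centralized and distributed cost–delay tradeoffs were studied in [3]. Optimal waiting policies were identified in [4], and an exact tradeoff curve was derived in [5]. The two relay queues were modelled as a quarter-plane walk in [6], and the structure of optimal policies with finite buffers and fading was studied in [7]. To our knowledge, the optimal tradeoff has not been determined when the broadcast slots are themselves random and nearly saturated.

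This is the operating regime of the energy-efficient random scheduling protocol (EERSP) of Chen, Lim and Motani [1]. They minimize energy over five transmission modes, add a back-off $\epsilon$, and select modes at random. Each direction is analyzed as a two-dimensional Markov chain. The actual broadcast energy is then computed from the product of the two stationary distributions.

The two directions are not independent, however, because they share the broadcast slots. In this paper, we show that this dependence determines how far waiting can improve EERSP. Under the assumptions of Section II, we find the optimal broadcast saving up to constant factors, for both causal and clairvoyant rules. The schedule and peak rates of EERSP are held fixed. Schemes that raise the rates when queues are long, as in [8], are outside our scope.

The exponent originates in the known survival probability of a random walk in a wedge [9], [10]. Peigné and Woess [11] used that probability to decide recurrence for two parallel queues. Two further difficulties arise here. The relay queues are fed by other heavily loaded queues, and a rule that watches those queues can partly predict idle periods at the relay. We control both effects with Pitman's theorem, whose connection with the output of a queue is well known [13].

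Section II formulates the problem and states the results. Section III analyzes the four queues jointly. Section IV proves the upper bounds on the saving, Section V gives matching rules, and Section VI concludes.

*Notation:* We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. Constants may depend on the design, but not on $\epsilon$, $\eta$, the rule, or any threshold. Throughout, $\epsilon$ is sufficiently small. We write $E[Z;F]=E[Z\mathbf 1_F]$.

## II. Broadcast Energy Saving Problem

### A. System Model and Problem Formulation

As in [1], Mode $i\in\{1,2\}$ is the uplink from $S_i$, Mode 3 is the coded broadcast, and Modes 4 and 5 are one-way downlinks. One mode is drawn independently in each slot. The channel gains are either constant, or bounded and i.i.d. over slots with water-filling rates. Flow $i$ is the traffic originating at $S_i$. In a given slot, let

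- $s_i$ be the uplink rate offered to flow $i$;
- $c_0$ be the broadcast rate offered, which is zero outside Mode 3;
- $c_i$ be the downlink rate offered to flow $i$, whether coded or one-way.

All rates are at most some $R\ge1$. We fix a design with $Es_i=Ec_i=\mu_i>0$ and $Ec_0>0$. We assume that **every nonzero value of $s_i$ is at least 1**. This holds in the queue analysis of [1], where rates are whole numbers of packets.

The arrivals $A_i(t)$ are independent Poisson variables with mean $\lambda_i=\mu_i/(1+\epsilon)$, independent of the modes and gains. Let $Q_i$ and $V_i$ be the source and relay queues of flow $i$. Under EERSP,
$$d_i=\min(Q_i,s_i),\qquad Q_i'=Q_i-d_i+A_i,\qquad V_i'=(V_i+d_i-c_i)^+,\tag{1}$$
where a prime denotes the next slot. Note that $d_ic_i=0$. We use the stationary version of (1), given by Loynes' construction, and put
$$N_i=Q_i+V_i,\qquad |V|=\max(V_1,V_2),\qquad \underline Q=\min(Q_1,Q_2).$$

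A *rule* starts at time 0 from the EERSP state and has its own relay queues $\tilde V_i$. It delivers amounts $x_i$ with
$$0\le x_i\le\min(\tilde V_i,c_i),\qquad \tilde V_i'=\tilde V_i+d_i-x_i.$$
Its extra backlog $G_i=\tilde V_i-V_i$ is nonnegative. A *causal* rule may use randomization and the entire past and present, including the source queues. A *clairvoyant* rule may also use the future.

As in [1], a Mode 3 slot costs $(2^{\max(x_1,x_2)}-1)/g_3$, where $g_3$ is the weaker downlink gain. The *saving* in that slot is the amount by which this falls below the designed cost $(2^{c_0}-1)/g_3$. Let $w=c_0-\max(x_1,x_2)$ in Mode 3, and $w=0$ otherwise. When $c_0>0$, the gain $g_3$ is bounded above and away from zero. Hence the saving lies between two constant multiples of $w$.

Write $\langle Z\rangle=\limsup_{m\to\infty} m^{-1}\sum_{t<m}EZ(t)$, and $\langle Z;F\rangle=\langle Z\mathbf 1_F\rangle$. The problem is
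$$\textbf{P:}\qquad \max\ \langle\text{saving}\rangle\quad\text{subject to}\quad D:=\langle G_1+G_2\rangle\le\eta/\epsilon .$$
Denote its supremum by $\Delta(\epsilon,\eta)$ for causal rules and by $\Delta_{\rm cl}(\epsilon,\eta)$ for clairvoyant rules. EERSP has mean backlog $\Theta(1/\epsilon)$ (Section III-A), so $\eta$ measures the relative increase in backlog.

### B. Problem Solution

Define
$$\rho=\frac{Ec_0^2}{\sqrt{(Es_1^2+Ec_1^2)(Es_2^2+Ec_2^2)}},\qquad \theta=\frac{\arccos\rho}{\pi},\qquad p=\frac1{1-\theta}.\tag{2}$$
Then $0<\rho<1$, $0<\theta<1/2$ and $1<p<2$. The following results hold under the assumptions of Section II-A.

**Proposition 1.** *The broadcast saving of EERSP is $\Theta(\epsilon^p)$. Replacing the joint distribution of the two directions by the product of their marginals, as in [1, Sec. IV-C], gives $\Theta(\epsilon^2)$.*

**Proposition 2.** *Uniformly in $\eta\ge0$,*
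$$\Delta(\epsilon,\eta)\asymp\epsilon^p+\epsilon\min(\eta,1)^{\theta}.$$
*This order is attained either by EERSP or by a rule that skips a broadcast whenever both relay queues are at most a threshold.*

**Proposition 3.** *Uniformly in $\eta\ge0$,*
$$\Delta_{\rm cl}(\epsilon,\eta)\asymp\epsilon^p+\epsilon\min(\eta,1)^{\theta/(2-\theta)}.$$

### C. Discussion and Insights

For static channels with mode rates $R_i$, formula (2) gives the following values.

| Design | $\rho$ | $p$ | $\theta$ | $\theta/(2-\theta)$ |
|---|---|---|---|---|
| Equal gains, $\lambda_1=\lambda_2$ | $1/2$ | $3/2$ | $1/3$ | $1/5$ |
| Equal gains, $\lambda_2=2\lambda_1$ | 0.354 | 1.626 | 0.385 | 0.238 |
| $R_3=3R_1=3R_2$, $\lambda_1=\lambda_2$ | $3/4$ | 1.299 | 0.230 | 0.130 |

With equal loads and $R_1=R_2$, we have $\rho=R_3/(R_1+R_3)$. By the optimality conditions in [1, Sec. II], any such rates are optimal for gains $g_i\propto 2^{R_i}(R_i\ln2-1)+1$ and design load $(2/R_1+1/R_3)^{-1}$. Thus every $\theta\in(0,1/2)$ occurs.

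For an optimal static design with equal loads, all relay energy is broadcast energy, and EERSP exceeds the minimum total energy by $\Theta(\epsilon)$. The upper bound holds because the minimum is convex, hence locally Lipschitz, in the load. For the lower bound, compare EERSP with the same time fractions at rates $R_i/(1+\epsilon)$. Its uplinks cost no less, by Jensen's inequality, and its broadcasts cost $\Theta(\epsilon)$ more, by Proposition 1.

In this case, as $\epsilon\to0$, removing a small fraction $x$ of the excess energy requires a relative backlog increase of order exactly $x^{1/\theta}$. For equal gains this is $x^3$, and for a clairvoyant relay it is $x^5$.

The upper bounds also cover sources that hold packets back. Any deliveries feasible with such sources are feasible with the sources in (1), at the same total backlog.

## III. Joint Queue Analysis for EERSP

### A. Preliminaries

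Put $X_i=A_i-s_i$ and $Y_i=s_i-c_i$, so that $EX_i=-\epsilon\lambda_i$ and $EY_i=0$. Since the modes are mutually exclusive, $Y_1$ and $Y_2$ have correlation $\rho$, and for $j\ne i$,
$$\operatorname{Cov}(X_i,Y_i)=-Es_i^2,\qquad \operatorname{Cov}(X_i,Y_j)=0,\qquad \operatorname{Cov}(X_i,X_j)=-\mu_1\mu_2.\tag{3}$$

Let $X_i[k]$ and $Y_i[k]$ be the sums over the last $k$ slots before time 0. Iterating (1) gives
$$0\le Q_i(0)-\sup_{l}X_i[l]\le R,\qquad 0\le N_i(0)-\sup_{k\le l}\big(X_i[l]+Y_i[k]\big)\le R.\tag{4}$$
The last supremum is at most $\sup_l(X_i[l]+\epsilon\lambda_il/2)+\sup_k(Y_i[k]-\epsilon\lambda_ik/2)$. Kingman's exponential bound therefore shows that every moment of $\epsilon N_i$ is bounded. Taking $l=\lceil\epsilon^{-2}\rceil$ and using the central limit theorem gives $EQ_i\gtrsim1/\epsilon$.

Let $u_i=(c_i-V_i)^+$ be the unused downlink rate. Stationarity gives $Eu_i=\epsilon\lambda_i$. Call a slot with $d_i<s_i$ a *shortfall* of source $i$.

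For a window of $n$ consecutive slots, let $W/4$ equal $R$ plus the largest absolute sum of any of $X_1,X_2,Y_1,Y_2$ over a subwindow. Write $W_n$ when the window is the last $n$ slots before time 0. The variable $W$ is independent of the EERSP state at the start of the window. Doob's inequality gives $EW^k\le C_kn^{k/2}$ when $n\lesssim\epsilon^{-2}$.

We repeatedly use the following *window bounds*:

- Each of $Q_i,V_i,N_i$ varies by at most $W$ in the window.
- Sums of $d_i-c_i$ and of $u_i$ over subwindows are at most $W$ in absolute value.
- If source $i$ has a shortfall in the window, then $Q_i\le W$ throughout.

Indeed, considering the last shortfall shows that $Q_i$ varies by at most $W/4$. A sum of $d_i-c_i$ is the sum of $X_i+Y_i$ minus the change in $Q_i$, so its size is at most $3W/4$. The recursion for $V_i$ gives the rest.

Let $\Gamma(n,b)$ be the event that $Y_i[k]\le b$ for all $k\le n$ and both $i$. The next lemma is a version of known cone estimates [9], [10]. The Appendix proves the form we need.

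**Lemma 1.** *(a) For $b,n\ge1$, we have $P(\Gamma(n,b))\lesssim(b/\sqrt n)^p$. If also $n\lesssim\epsilon^{-2}$ and $0\le k\le4$, then*
$$E[W_{2n}^k;\Gamma(n,b)]\lesssim n^{k/2}(b/\sqrt n)^p.$$
*(b) For fixed $H>0$, all large $n$ and $0\le b\le\sqrt n$,*
$$P\big(\Gamma(n,b),\ \max_iY_i[n]\le-H\sqrt n\big)\gtrsim\big((1+b)/\sqrt n\big)^p.$$

### B. Probability That Three Queues Are Short

In the next lemma only, $X_i(t)$ and $Y_i(t)$ denote the limiting driftless Brownian motions, with the covariances at $\epsilon=0$.

**Lemma 2.** *Let $Z_i=\max_{0\le s\le t\le1}(X_i(t)+Y_i(s))$. For $j\ne i$ and $0<y\le1$,*
$$P\big(Z_i\le y,\ \max_{[0,1]}Y_j\le y\big)\lesssim y^{1+p},\qquad P\big(Z_i\le y,\ \max_{[0,1]}X_j\le y\big)\lesssim y^{3}.$$

*Proof:* We use three classical facts about a three-dimensional Bessel process $B$ started at $y$ and its future minimum $J(s)=\inf_{t\ge s}B(t)$ [12, Ch. VI, §3].

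1. Up to time $t$, the law of $B$ is that of Brownian motion killed at zero and weighted by $B(t)/y$.
2. Given the path up to $t$, $J(t)$ is uniform on $[0,B(t)]$.
3. The process $X^\circ=2J-B-(2J(0)-y)$ is a Brownian motion from zero (Pitman's theorem).

We scale $B$ to have the variance parameter of $X_i$. By (3), $Y_i=-\beta X_i+Y^\circ$, where $(Y^\circ,Y_j)$ is independent of $X_i$ and
$$\beta=\frac{Es_i^2}{Es_i^2+\mu_i-\mu_i^2}>\frac12 .$$
The inequality holds because $Es_i^2\ge\mu_i$. This is our only use of the assumption on uplink rates.

Let $F$ be the first event of the lemma, with all times restricted to $[0,1/2]$. The full event also requires $X_i\le y$ on $[1/2,1]$, which has conditional probability $\lesssim y-X_i(1/2)$. By fact 1, the full event has probability $\lesssim y\hat P(F)$. Here, under $\hat P$, the process $B=y-X_i$ is a Bessel process independent of $(Y^\circ,Y_j)$.

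On $F$,
$$\beta(B(s)-y)+Y^\circ(s)\le\min_{[s,1/2]}B\qquad(s\le1/2).$$
By fact 2, $J(1/2)\ge B(1/2)/(2\beta)$ with conditional probability $1-1/(2\beta)>0$. In that case the right side is at most $2\beta J(s)$, and rearranging gives
$$-\beta X^\circ(s)+Y^\circ(s)\le2\beta J(0)\le2\beta y\qquad(s\le1/2).$$
By fact 3, $(-\beta X^\circ+Y^\circ,Y_j)$ has the original law of $(Y_i,Y_j)$. Lemma 1(a) and Donsker's theorem now give $\hat P(F)\lesssim y^p$, proving the first bound.

Omitting the constraint on $Y_j$, the same argument gives $P(Z_i\le y)\lesssim y^2$. By (3), every $X_j(t')$ has nonpositive covariance with every $X_i(t)+Y_i(s)$. Slepian's inequality [14] states that, at fixed variances, increasing the covariances of a centered Gaussian family cannot decrease its probability of staying below a level. The second probability is therefore at most $P(Z_i\le y)P(\max X_j\le y)\lesssim y^3$. ∎

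**Lemma 3.** *Fix $0<\kappa<1+p$. For $j\ne i$ and all $x\ge1$,*
$$P(N_i\le x,\ V_j\le x)\lesssim(\epsilon x)^\kappa.$$

*Proof:* Call this probability $F_V(x)$, and let $F_Q(x)=P(N_i\le x,Q_j\le x)$. Put $n=\lceil K^2x^2\rceil$, where $K\ge1$ is chosen below.

Let $\mathcal E_Q$ be the event that $X_i[l]+Y_i[k]\le x$ and $X_j[l]\le x$ for all $k\le l\le n$. Define $\mathcal E_V$ with $Y_j$ in place of $X_j$. If source $j$ has no shortfall in the last $n$ slots, then $V_j(0)\ge Y_j[l]$ for $l\le n$. Using (4), the window bounds and the independence of the state at time $-n$, we obtain
$$F_Q(x)\le E[F_Q(x+W_n);\mathcal E_Q],\tag{5}$$
$$F_V(x)\le E[F_V(x+W_n);\mathcal E_V]+EF_Q(x+W_n).\tag{6}$$
The last term covers the case of a shortfall.

Let $\mathcal E$ be either event. As $x\to\infty$ and $\epsilon x\to0$ with $K$ fixed, Donsker's theorem and Lemma 2 give $\limsup P(\mathcal E)\le CK^{-1-p}$. Choose $\delta>0$ with $(1-\delta)(1+p)>\kappa$. For $n\le\epsilon^{-2}$, Hölder's inequality gives
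$$E[(1+W_n/x)^\kappa;\mathcal E]\le C_\delta K^\kappa P(\mathcal E)^{1-\delta},$$
with $C_\delta$ independent of $K$. We can thus fix $K$, and then $x_0\ge1$ and $x_1>0$, so that the left side is at most $1/2$ for $x_0\le x\le x_1/\epsilon$.

Let $M_Q=\sup_{x\ge x_0}F_Q(x)/(\epsilon x)^\kappa$, and define $M_V$ likewise. Both are finite. By (5) and (6),
$$M_Q\le\max(x_1^{-\kappa},M_Q/2),\qquad M_V\le\max(x_1^{-\kappa},M_V/2+CM_Q).$$
Hence both are bounded uniformly in $\epsilon$. Monotonicity covers $1\le x<x_0$. ∎

### C. Probability That Both Relay Queues Are Short

From now on, fix $\kappa$ with
$$2p-1<\kappa<1+p,\tag{7}$$
which is possible because $p<2$. Note that $\kappa>p$. Let $\omega=1+\epsilon(Q_1+Q_2)$.

**Lemma 4.** *For $1\le b\le r$,*
$$E[\omega;|V|\le b]\lesssim(\epsilon b)^p,\qquad P(|V|\le b,\ \underline Q\le r)\lesssim(\epsilon b)^p(\epsilon r)^{\kappa-p}.\tag{8}$$
*For $0\le b\le1/\epsilon$,*
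$$P(|V|\le b)\gtrsim(\epsilon(1+b))^p.\tag{9}$$

*Proof:* Let $\mathcal B(x)=\{\underline Q\le x,\ |V|\le x\}$. Lemma 3 with a slightly larger exponent, together with Hölder's inequality, gives $E[\omega;\mathcal B(x)]\lesssim(\epsilon x)^\kappa$ for $x\ge1$.

The first bound in (8) is trivial for $b>1/\epsilon$, and it implies the second for $r>1/\epsilon$. So assume $b\le r\le1/\epsilon$. Let $\sigma$ be the number of consecutive slots before time 0 with no shortfall at either source. Let $n$ range over $2^l\lceil b^2\rceil$, $l\ge0$, and let $n_*$ be the first such value that is at least $r^2$.

Suppose $|V(0)|\le b$ and $n\le\sigma<2n$, with $n<n_*$. Then $\Gamma(n,b)$ holds, and the state at time $-2n$ lies in $\mathcal B(b+W_{2n})$. Also $\omega(0)\le\omega(-2n)(1+2\epsilon W_{2n})$. By independence and Lemma 1(a), this case contributes to $E[\omega;|V|\le b]$ at most
$$C\,E\big[(1+2\epsilon W_{2n})(\epsilon(b+W_{2n}))^\kappa;\Gamma(n,b)\big]\lesssim(\epsilon b)^p(\epsilon\sqrt n)^{\kappa-p}.$$
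The case $\sigma<\lceil b^2\rceil$ contributes $\lesssim(\epsilon b)^\kappa$, by the same argument without $\Gamma$. Summing the geometric series,
$$E[\omega;|V|\le b,\ \sigma<n_*]\lesssim(\epsilon b)^p(\epsilon r)^{\kappa-p}.$$

If $\sigma\ge n_*$ and $|V(0)|\le b$, then $\Gamma(n_*,b)$ holds. For the first bound in (8), take $r=1/\epsilon$. The remaining contribution is at most
$$E\omega\cdot E[1+2\epsilon W_{n_*};\Gamma(n_*,b)]\lesssim(\epsilon b)^p.$$
For the second bound, the state at time $-n_*$ also lies in $\mathcal B(r+W_{n_*})$, so the remaining contribution is $\lesssim(b/r)^p(\epsilon r)^\kappa$. This proves (8).

For (9), take $n=\lceil\epsilon^{-2}\rceil$ and a constant $H$ with $P(|V|\le H\sqrt n)\ge1/2$. Since $d_i\le s_i$,
$$V_i(0)\le\max\Big(\max_{k\le n}Y_i[k],\ V_i(-n)+Y_i[n]\Big).$$
Independence and Lemma 1(b) complete the proof. ∎

*Proof of Proposition 1:* Under EERSP, $w=(c_0-|V|)^+$, with $c_0$ independent of $V$. Thus
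$$Ec_0\cdot P(|V|=0)\le Ew\le R\,P(|V|\le R),\tag{10}$$
and Lemma 4 gives $Ew\asymp\epsilon^p$.

Since $u_i>0$ forces $V_i'=0$, we have $P(V_i=0)\ge\epsilon\lambda_i/R$. Starting from $V_i\le R$, a bounded run of broadcast slots leaves at least one unit unused, with probability bounded below. Since $Eu_i=\epsilon\lambda_i$, this gives $P(V_i\le R)\lesssim\epsilon$. Under the product distribution, both ends of (10) are therefore of order $\epsilon^2$. ∎

## IV. Limits on the Energy Saving

Consider any rule with $D<\infty$. The sequence $EG_i(t)$ changes by at most $R$ per slot and has bounded averages, so $EG_i(m)=o(m)$. Moreover, $G_i'-G_i=(c_i-x_i)-u_i$ and $c_i-x_i\ge w$. Hence, for $t_0\le t_1$,
$$\sum_{t_0\le t<t_1}w(t)\le G_i(t_1)+\sum_{t_0\le t<t_1}u_i(t).\tag{11}$$
In particular, $\langle w\rangle\le\epsilon\lambda_1$. This gives both upper bounds for $\eta\ge1$, so assume $\eta\le1$.

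### A. Saving Obtained While the Relay Queues Are Short

**Lemma 5.** *For any rule, $1\le b\le2/\epsilon$ and $r\ge b$,*
$$\langle w\omega;|\tilde V|\le b\rangle\lesssim\epsilon^pb^{p-1},\qquad \langle w;|\tilde V|\le b,\ \underline Q\le r\rangle\lesssim\epsilon^pb^{p-1}(\epsilon r)^{\kappa-p}.$$

*Proof:* Divide time into windows of length $\lceil b^2\rceil$. In a window starting at $t_0$, let $t$ be the last slot that contributes to the average in question. It is a Mode 3 slot, so
$$b\ge\tilde V_1(t+1)\ge\sum_{t_0}^{t}(d_1-c_1)+\sum_{t_0}^{t}w.$$
The contributing slots therefore have total $w$ at most $b+W$.

Since $V\le\tilde V$, such a slot exists only if $|V(t_0)|\le b+W$. For the second average, it also requires $\underline Q(t_0)\le r+W$. Throughout the window, $\omega\le\omega(t_0)(1+2\epsilon W)$. Condition on $W$, apply (8), use $EW^k\lesssim b^k$, and divide by the window length. ∎

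### B. Causal Rules

Let $z_i=\min(\tilde V_i,c_i)-x_i$ be the amount withheld, so that $\tilde V_i'=(\tilde V_i+d_i-c_i)^++z_i$. For a function $h(q,y)$ that vanishes for $y\le0$, define
$$\Phi_i=\int_{V_i}^{\tilde V_i}h(Q_i,y)\,dy,\qquad \Lambda_i=\int_{\tilde V_i'-z_i}^{\tilde V_i'}h(Q_i',y)\,dy.$$
A change of variable gives
$$\Phi_i'=\int_{V_i}^{\tilde V_i}h(Q_i',y+d_i-c_i)\,dy+\Lambda_i.\tag{12}$$

The *drift* of $h$ at $(q,y)$ is $Eh(q',y')-h(q,y)$, where
$$d=\min(q,s_i),\qquad q'=q-d+A_i,\qquad y'=y+d-c_i.$$
Under a causal rule, the queues at the start of a slot are independent of that slot's variables. Thus $E[\Phi_i'-\Phi_i-\Lambda_i]$ is the expected integral of the drift over $[V_i,\tilde V_i]$.

Fix $2R\le b\le1/\epsilon$. Call a slot *costly* if
$$|\tilde V|\cdot\min\big(\underline Q+|\tilde V|,\ 1/\epsilon\big)>b/\epsilon.$$

**Lemma 6.** *Every causal rule satisfies $\langle w;\text{costly}\rangle\lesssim\epsilon D/b$.*

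*Proof:* Let $\psi$ be the convex function with $\psi(0)=0$ and derivative $\min(x^+,1/\epsilon)$. Put
$$T(q,y)=(\psi(q+y)-\psi(q))^+,\qquad h=\epsilon^{-2}\big(1-e^{-\epsilon^2T}\big).$$

Since $q'+y'=q+y+A_i-c_i$, convexity gives $E\psi(q'+y')\ge\psi(q+y)-\lambda_i$. Taylor's formula gives
$$E\psi(q')\le\psi(q)+\min(q,1/\epsilon)E(A_i-d)+\tfrac12E(A_i-d)^2\le\psi(q)+C,$$
because $E(A_i-d)<0$ for $q\ge R$. So $T$ has drift at least $-C$ for $y>0$.

The increments of $T$ have second moment $\lesssim\epsilon^{-2}$. As a function of $T$, $h$ has first derivative in $[0,1]$ and second derivative at least $-\epsilon^2$. Hence the drift of $h$ is also bounded below by a constant. Summing (12) and using $E\Phi_i(m)\le\epsilon^{-2}EG_i(m)=o(m)$, we obtain
$$\langle\Lambda_1+\Lambda_2\rangle\lesssim D.\tag{13}$$

In a costly Mode 3 slot, choose $i$ with $\tilde V_i=|\tilde V|=:v$. Then $v>b\ge2R$, so $z_i=c_0-x_i\ge w$. The integral $\Lambda_i$ runs over $y\ge v/2$, and $Q_i'\ge\underline Q$. On that range,
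$$T\ge\frac v4\min\Big(\underline Q+\frac v4,\frac1\epsilon\Big)\ge\frac b{16\epsilon}.$$
As $\epsilon b\le1$, this gives $h\ge b/(32\epsilon)$. Therefore $\Lambda_i\ge wb/(32\epsilon)$, and (13) proves the lemma. ∎

*Proof of the upper bound in Proposition 2:* Let $l_*$ be the largest integer with $4^{l_*}\le1/(\epsilon b)$. Every slot that is not costly belongs to one of the sets
$$\mathcal C_0=\{|\tilde V|\le2b\},\qquad \mathcal C_l=\{|\tilde V|\le2^{l+1}b,\ \underline Q\le2^{-l}/\epsilon\},\quad1\le l\le l_*.$$
To see this, take the largest $l\in\{1,\dots,l_*\}$ with $\underline Q\le2^{-l}/\epsilon$, or $l=0$ if there is none. If $l<l_*$, then $\underline Q>2^{-l-1}/\epsilon$, which forces $|\tilde V|\le2^{l+1}b$. If $l=l_*$, use $|\tilde V|\le\sqrt{b/\epsilon}<2^{l_*+1}b$.

Apply Lemma 5 to $\mathcal C_l$, with thresholds $2^{l+1}b$ and $2^{1-l}/\epsilon$. Together with Lemma 6, this gives
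$$\langle w\rangle\lesssim\frac\eta b+\epsilon^pb^{p-1}\sum_{l\ge0}2^{-l(\kappa-2p+1)}.$$
The series converges by (7). Taking $b=\max(2R,\eta^{1/p}/\epsilon)$ gives $\langle w\rangle\lesssim\epsilon^p+\epsilon\eta^{1-1/p}$, and $1-1/p=\theta$. ∎

### C. Clairvoyant Rules

*Proof of the upper bound in Proposition 3:* Let $1\le b\le1/\epsilon$, and let $I,I'$ be consecutive windows of length $L=\lceil b^2\rceil$. Let $U_i$ be the sum of $u_i$ over $I\cup I'$. Averaging (11) over $t_1\in I'$ gives
$$\sum_Iw\le\frac1L\sum_{I'}(G_1+G_2)+\min(U_1,U_2).$$
Let $W$ refer to $I\cup I'$. The last term is at most $W$. It vanishes unless both EERSP relay queues empty in this window, which requires $|V|\le W$ at its start. By (8), its mean is $\lesssim b(\epsilon b)^p$. Hence
$$\langle w\rangle\lesssim D/b^2+\epsilon^pb^{p-1}.$$
Take $b=\max(1,\eta^{1/(p+1)}/\epsilon)$, and note that $(p-1)/(p+1)=\theta/(2-\theta)$. ∎

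## V. Waiting Rules: Queuing and Actual Energy Saving

Let $b_0\le b\le1/\epsilon$, where $b_0\ge R$ is a large constant. The *threshold rule* is as follows.

1. In Mode 3, the relay stays silent if $|\tilde V|\le b$.
2. In all other cases, it delivers as much as the slot allows.

The extra backlog $G_i$ can increase only in a silent slot, after which $G_i\le\tilde V_i\le b$. Thus $G_i\le b$ at all times. Also $z_i\le w$.

### A. Queue Analysis for the Threshold Rule

**Lemma 7.** *The threshold rule has $\epsilon D\lesssim(\epsilon b)^p$.*

*Proof:* For constants $K_1,K_2$, let $\phi$ have $\phi(0)=0$ and derivative $(K_1/\epsilon-x)^+$. For $y>0$, put $\hat y=y+R$ and
$$h(q,y)=(q+\hat y)^2-q^2+K_2\phi(\hat y).$$
Put $h=0$ for $y\le0$. The displayed expression is nonnegative for $y>-R$, so we may use it to bound $h(q',y')$ from above.

Since $d\le s_i$, the quadratic part has drift at most $-2\epsilon\lambda_i\hat y+C_0$, where $C_0$ bounds $E(A_i-c_i)^2$. The function $\phi$ is concave and nondecreasing, and $y'\le y+Y_i$. Its drift is therefore nonpositive, and at most $-\operatorname{Var}(Y_i)/2$ when $\hat y+R\le K_1/\epsilon$. Outside that range, $2\epsilon\hat y\ge K_1$. For large constants $K_1,K_2$, the drift of $h$ is thus at most $-1$ for all $y>0$.

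Summing (12), with $\Phi_i(0)=0$ and $\Phi_i\ge0$, gives $\langle G_i\rangle\le\langle\Lambda_i\rangle$. The term $\Lambda_i$ is nonzero only in silent slots, where it integrates $h$ over a subinterval of $[0,b]$ of length at most $w$. There $h\lesssim b(1/\epsilon+Q_i+A_i)$, and $A_i$ is independent of the state and of $w$. By Lemma 5,
$$\langle\Lambda_i\rangle\lesssim\frac b\epsilon\langle w\omega;|\tilde V|\le b\rangle\lesssim\frac{(\epsilon b)^p}{\epsilon}.$$
∎

### B. Energy Saved by the Threshold Rule

Divide time into windows consisting of two halves, each of length $\lceil b^2\rceil$. Call a window *good* if:

- $|V|\le b$ at its start;
- no subwindow has $\sum Y_i>b/4$ for either $i$;
- each half has $\sum Y_i\le-3b$ for both $i$, and $\sum c_0\ge b$.

The last two conditions are independent of the first. For $b\ge b_0$ their joint probability is bounded below, by Donsker's theorem (using $\rho<1$) and the law of large numbers. By Lemma 4,
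$$P(\text{good})\asymp(\epsilon b)^p.\tag{14}$$

**Lemma 8.** *The threshold rule has $\langle w\rangle\gtrsim\epsilon^pb^{p-1}$.*

*Proof:* A good window starts with $\tilde V_i\le2b$. Iterating $\tilde V_i'\le(\tilde V_i+Y_i)^++z_i$ shows that, throughout its second half,
$$\tilde V_i\le b/4+\sum_{\text{window}}z_i.\tag{15}$$
Suppose the window had $\sum w<b/2$. Then (15) would make the relay silent in every Mode 3 slot of the second half. This would give $\sum w\ge b$, a contradiction. Each good window therefore has $\sum w\ge b/2$, and (14) completes the proof. ∎

*Proof of the lower bound in Proposition 2:* By monotonicity, assume $\eta\le1$. Take $b=a\eta^{1/p}/\epsilon$, with $a>0$ a small constant. If $b\ge b_0$, Lemmas 7 and 8 give $D\le\eta/\epsilon$ and a saving $\gtrsim\epsilon\eta^\theta\gtrsim\epsilon^p$. If $b<b_0$, then $\epsilon\eta^\theta\lesssim\epsilon^p$, and EERSP suffices by Proposition 1. ∎

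### C. A Clairvoyant Rule

*Proof of the lower bound in Proposition 3:* In each good window, let the relay leave the first $b$ units of offered broadcast rate unused. Otherwise it delivers as much as possible.

Suppose a good window starts with $G_1=G_2=0$. All withholding occurs in its first half, and $\sum z_i\le b$. By (15), $\tilde V_i\le5b/4$ at the midpoint. The second half has $\sum(d_i-c_i)\le-3b$, so each relay queue empties during it, and $G_i$ returns to zero.

By induction, $G_i=0$ outside good windows and $G_i\le b$ inside them. From (14),
$$\epsilon D\lesssim(\epsilon b)^{p+1},\qquad\langle w\rangle\gtrsim\epsilon(\epsilon b)^{p-1}.$$
For $\eta\le1$, take $b=a\eta^{1/(p+1)}/\epsilon$ with $a$ small, and use EERSP if $b<b_0$. Monotonicity covers $\eta>1$. ∎

## VI. Conclusion

For the schedule and peak rates of EERSP, under the assumptions of Section II, the optimal tradeoff between broadcast energy and extra backlog was determined up to constant factors. Its exponent is $\arccos(\rho)/\pi$, where $\rho$ is the correlation that the shared broadcast slots create between the two directions. One threshold on the relay queues is order-optimal among causal rules, including those that observe the sources. Knowledge of the future changes the exponent. The leading constants, unbounded fading gains, and uplink rates below one packet per slot are not treated here.

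## Appendix: Proof for Lemma 1

We use the sub- and supermartingale approach of [9]. Apply a linear map that gives $(Y_1,Y_2)$ identity covariance. After a rotation, it takes the positive quadrant to the wedge
$$\mathcal K=\{(r,\varphi):|\varphi|\le\pi/(2p)\},$$
whose opening is $\arccos(-\rho)$. Let $Z_k$ be the image of $(b-Y_1[k],b-Y_2[k])$, and let $\tau$ be its exit time from $\mathcal K$. Then $\Gamma(n,b)=\{\tau>n\}$. Let $\delta(z)$ be the distance from $z$ to $\partial\mathcal K$.

*Martingales.* Put
$$u=r^p\cos(p\varphi),\qquad v=r^{p-1}\cos\big((p-\tfrac12)\varphi\big).$$
On $\mathcal K$, we have $u\asymp r^{p-1}\delta$. On a slightly wider wedge, $\nabla^2u=0$, $v\asymp r^{p-1}$ and $-\nabla^2v\asymp r^{p-3}$.

The steps of $Z$ are bounded. By Taylor's formula, for $r\ge r_0$ with $r_0$ large, the one-step drift of $u$ is $O(r^{p-3})$, and that of $v$ is at most a negative constant times $r^{p-3}$.

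Stop the walk when it leaves $\mathcal K\cap\{r\ge r_0\}$. At that time $|u|\lesssim v$. For a large constant $M$, the stopped process $u+Mv$ is therefore a nonnegative supermartingale. Likewise, $u-Mv$ is a submartingale that is nonpositive at the stopping time. The latter gives, for $b$ above some constant $b_1$,
$$E[u(Z_n);\tau>n]\ge(u-Mv)(Z_0)\gtrsim b^p.\tag{16}$$
Next apply the supermartingale with $b$ increased by a constant, chosen so that the shifted walk stays in $\{r\ge r_0\}$ before $\tau$. Since $u\gtrsim\delta^p$, for $b\ge1$ we get
$$E[(1+\delta(Z_n))^p;\tau>n]\lesssim b^p.\tag{17}$$

*Part (a).* Let $P_n=P(\tau>n)$. A centered, bounded, nondegenerate one-dimensional walk stays below $x\ge0$ for $n$ steps with probability $\lesssim(1+x)/\sqrt n$. Hence
$$P_{2n}\le C\,E\big[(1+\delta(Z_n))/\sqrt n;\tau>n\big].$$
Use $x\le a+a^{1-p}x^p$ with $a=1/(4C)$, and then (17). This gives
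$$P_{2n}\le P_n/4+C'b^pn^{-p/2}.$$
Since $2^{p/2}<2$, iteration over powers of two and monotonicity give $P_n\lesssim(b/\sqrt n)^p$.

For the moments, cut the last $2n$ slots at the times $-n_j$, where $n_j=\lfloor2n/2^j\rfloor$. The variable $W_{2n}$ is at most the sum of the variables $W$ of the blocks. The block between $-n_j$ and $-n_{j+1}$ is independent of $\Gamma(n_{j+1},b)$, which contains $\Gamma(n,b)$. By Minkowski's inequality,
$$E[W_{2n}^4;\Gamma(n,b)]^{1/4}\lesssim\sum_{j:\,n_j\ge1}\sqrt{n_j}\,(b/\sqrt{n_j})^{p/4}\lesssim\sqrt n\,(b/\sqrt n)^{p/4}.$$
Smaller moments follow from $W^k\le n^{k/2}(1+W^4/n^2)$.

*Part (b).* Let $m=\lfloor n/2\rfloor$, and first suppose $b\ge b_1$. The preceding argument, applied only to the sums of $Y_i$, gives
$$E[\|Z_m\|^k;\tau>m]\lesssim m^{k/2}(b/\sqrt m)^p,\qquad0\le k\le4.\tag{18}$$
With $k=p-1$, this shows that
$$E[u(Z_m);\tau>m,\ \delta(Z_m)<a\sqrt m]\lesssim ab^p.$$
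For a small constant $a$, this is at most half the lower bound in (16). The Cauchy–Schwarz inequality and (18) with $k=2p$ then give
$$P(\tau>m,\ \delta(Z_m)\ge a\sqrt m)\gtrsim(b/\sqrt m)^p.$$

On this event, $Y_i[m]\le b-a'\sqrt n$ for both $i$ and some constant $a'>0$. Over the remaining steps, Donsker's theorem gives a probability bounded below that neither coordinate rises by $a'\sqrt n$ and both end at least $(H+1)\sqrt n$ lower. This proves (b) for $b\ge b_1$.

For $b<b_1$, first require a bounded run of broadcast slots that takes both sums below $-b_1$. This has fixed positive probability. Then apply the case $b=b_1$, with $H+1$ in place of $H$, to the remaining steps. ∎
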